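\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Tropical Extremal Problem with Inequality Constraints in Spaces of Finite Coarse Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of minimizing the largest displacement of a point under finitely many isometries, subject to bounds on its displacement under finitely many others. The space is assumed to be injective and $(n,\delta)$-hyperbolic in the sense of J{\o}rgensen and Lang, and may have infinite dimension. We show that a lower bound formed from products of at most $2n$ of the isometries and their inverses is attained once the objective and the constraints are relaxed by $C_{n}\delta$, and we describe all solutions of the relaxed inequalities. The length $2n$ is optimal. The constant $C_{n}$ depends only on $n$, but is not explicit. It follows that a Bochi-type inequality and the Berger--Wang identity hold for finite symmetric sets of isometries of every $(n,\delta)$-hyperbolic space, and that their orbits grow either linearly or at most logarithmically. A parallel result, with products of at most $n$ operators, is proved for the minimization of $x^{-}Ax$ subject to $Bx\leq x$ in max-plus semimodules of approximate breadth $n$.
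\end{abstract}

\section{Introduction}

Tropical algebra \cite{Baccelli,Butkovic} provides closed-form solutions to a number of minimax problems that come from scheduling and location. A basic example is to minimize $x^{-}Ax$ subject to $Bx\leq x$, where $A$ and $B$ are tropical matrices of order $n$. Under mild assumptions, Krivulin \cite{Krivulin} found the minimum to be
\begin{equation}
\theta
=
\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\operatorname{tr}^{1/k}(AB^{i_{1}}\cdots AB^{i_{k}}),
\label{E-Krivulin}
\end{equation}
and the minimizers to be the vectors $(\theta^{-1}A\oplus B)^{\ast}u$.

The result has a meaning that does not refer to coordinates. The number $x^{-}Ax$ measures how far $A$ moves $x$, so one looks for a point that is moved little by several maps at once. Every product of the maps gives an obstruction, namely its rate of escape. Formula \eqref{E-Krivulin} says that short products give all the obstructions. It is natural to ask which property of the space is responsible for this, and whether the conclusion survives when the property holds only approximately.

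Several results of this kind are known, each with its own proof. For isometries of trees, products of two factors suffice by a lemma of Serre \cite{Serre}. For Gromov hyperbolic spaces, they suffice up to an additive error, as shown by Oreg\'on-Reyes \cite{Oregon} and by Breuillard and Fujiwara \cite{BF}. For complex matrices, the Berger--Wang identity \cite{BW} states that products of all lengths give all the obstructions, and the inequality of Bochi \cite{Bochi} states that products of bounded length do so up to a constant factor; see \cite{Breuillard} for explicit bounds. In higher rank, \cite{BF} treats symmetric spaces and Bruhat--Tits buildings through linear representations, and asks about other geometries. Gupta, Jankiewicz and Ng \cite{GJN} find short hyperbolic products for pairs of isometries of CAT(0) cube complexes of dimension at most three. Haettel and Osajda \cite{HO} address the existence of hyperbolic products for locally finite Helly graphs of finite combinatorial dimension. Finite rank by itself is not enough, since the Berger--Wang identity fails in the Euclidean space $\mathbb{R}^{4}$ \cite{BF}.

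In this paper, we show that it suffices for the tropical determinants of a certain order to be approximately singular. For distance matrices, this is the $(n,\delta)$-hyperbolicity of J{\o}rgensen and Lang \cite{JL}. It covers Gromov hyperbolic spaces and their $\ell_{\infty}$-products, and every Helly group and every hierarchically hyperbolic group of rank $n$ acts geometrically on a space that satisfies it \cite{JL}. Our main result, Theorem~\ref{T-main}, is a counterpart of \eqref{E-Krivulin} for finitely many isometries of an injective $(n,\delta)$-hyperbolic space. It uses products of at most $2n$ isometries and their inverses, and has an error $C_{n}\delta$ in both the objective and the constraints. Neither the length nor the error depends on the number of isometries or on the dimension of the space. For finite symmetric sets, this carries the Bochi-type inequality and the Berger--Wang identity of \cite{Oregon,BF} from $n=1$ to all $n$. Theorem~\ref{T-linear} extends \eqref{E-Krivulin} in the same way to max-plus semimodules of approximate breadth $n$. Both results are exact when $\delta=0$. The constant $C_{n}$ comes from a compactness argument, and we have no estimate for it.

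We begin with semimodules and metric spaces, and reduce both to functions on the paths of a graph. We prove a growth estimate and a periodicity theorem for these functions, and use them to solve systems of inequalities. The extremal problems and their consequences come next. We close with examples, which show that the length cannot be reduced, and that neither the relaxation nor the inverses can be dropped.

\section{Preliminary Results}

Throughout, $n\geq1$ is an integer and $\delta\geq0$ is a real number. Operations on numbers are written in ordinary arithmetic. The signs $\oplus$ and $\otimes$ are kept for vectors and operators.

\subsection{Idempotent Semimodules}

Let $V$ be a semimodule over the semifield $(\mathbb{R}\cup\{-\infty\},\max,+)$, ordered so that $y\leq z$ means $y\oplus z=z$. We assume that, for all $x,y\in V$, the set of scalars $c$ with $y\leq c\otimes x$ is either empty or has a least element, which is then denoted by $x^{-}y$. A nonzero vector $x$ is \emph{regular} if $x^{-}y$ exists for all $y$. We also assume that $V$ has regular vectors.

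For regular $x$, the map $y\mapsto x^{-}y$ is linear, $x^{-}x=0$, and
\begin{equation}
x^{-}PQx\leq x^{-}Px+x^{-}Qx
\label{I-sub}
\end{equation}
for all linear operators $P$ and $Q$. Hence the \emph{spectral radius}
$$
\lambda(P)=\lim_{k\to\infty}\frac{x^{-}P^{k}x}{k}
$$
exists in $\mathbb{R}\cup\{-\infty\}$. It does not depend on $x$, and $\lambda(PQ)=\lambda(QP)$. For a matrix $P$ with finite entries, it equals both the largest mean weight of a cycle and the minimum of $x^{-}Px$ over regular vectors \cite{Butkovic}.

We say that $V$ has \emph{breadth $(n,\delta)$} if, for any vectors $z_{1},\ldots,z_{n+1}$, there is an index $j$ such that
$$
z_{j}\leq\delta\otimes\bigoplus_{i\neq j}z_{i}.
$$
For instance, the semimodule of columns of order $n$ has breadth $(n,0)$. The next lemma is an approximate form of the usual link between tropical dependence and singularity.

\begin{lemma}\label{L-breadth}
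Let $V$ have breadth $(n,\delta)$. For any vectors $z_{1},\ldots,z_{n+1}$ and linear functionals $h_{1},\ldots,h_{n+1}$, there is a permutation $\sigma\neq\mathrm{id}$ with
$$
\sum_{j}h_{j}(z_{j})\leq\sum_{j}h_{j}(z_{\sigma(j)})+(n+1)\delta.
$$
\end{lemma}
\begin{proof}
Suppose not. Then all $h_{j}(z_{j})$ are finite. Put $m_{ji}=h_{j}(z_{i})-h_{j}(z_{j})$ for $i\neq j$, and $m_{jj}=-\infty$. Every simple cycle of this matrix has weight less than $-(n+1)\delta$, and so has mean weight less than $-\delta$. This remains true when the infinite entries are replaced by a sufficiently negative number. Hence there are real numbers $c_{i}$ with $m_{ji}+c_{i}-c_{j}<-\delta$ for all $i\neq j$. For every $j$, this gives
$$
h_{j}(c_{j}\otimes z_{j})>h_{j}\Bigl(\delta\otimes\bigoplus_{i\neq j}c_{i}\otimes z_{i}\Bigr),
$$
so the vectors $c_{j}\otimes z_{j}$ violate the definition of breadth.
\end{proof}

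\subsection{Metric Spaces}

Let $K\colon U\times U\to\mathbb{R}\cup\{-\infty\}$ be a symmetric function on a set $U$. We say that $K$ has \emph{rank $(n,\delta)$} if, for any elements $u_{i}$ with $i=\pm1,\ldots,\pm(n+1)$, there is a permutation $\pi\neq-\mathrm{id}$ of the indices such that
\begin{equation}
\sum_{i}K(u_{i},u_{-i})\leq\sum_{i}K(u_{i},u_{\pi(i)})+2\delta.
\label{I-rank}
\end{equation}
The two sums are terms of the tropical determinant of $(K(u_{i},u_{j}))$. The condition is unchanged if $f(u)+f(v)$ is added to $K(u,v)$, where $f$ is a real function.

A metric space $(Z,d)$ is \emph{$(n,\delta)$-hyperbolic} if $d$ has rank $(n,\delta)$ \cite{JL}. For $n=1$, this is the four-point condition of Gromov. For $\delta=0$, it says that the combinatorial dimension is at most $n$ \cite{Dress}.

A metric space is \emph{injective} if any closed balls $B(z_{i},r_{i})$ that satisfy $d(z_{i},z_{j})\leq r_{i}+r_{j}$ have a common point. We need the following facts from \cite{Dress} and \cite[Section~3]{Lang}. Let $\Delta(Z)$ be the set of real functions with $f(y)+f(z)\geq d(y,z)$ for all $y,z\in Z$, and let $E(Z)$ be the set of those with $f(y)=\sup_{z}(d(y,z)-f(z))$ for all $y$.
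\begin{enumerate}
\item With the uniform metric, $E(Z)$ is injective. The map $z\mapsto d(\cdot,z)$ embeds $Z$ isometrically in $E(Z)$, and is onto if $Z$ is injective.
\item Isometries of $Z$ act on $\Delta(Z)$ and $E(Z)$ by $gf=f\circ g^{-1}$. There is a retraction $R\colon\Delta(Z)\to E(Z)$ that commutes with this action and does not increase the uniform distance.
\end{enumerate}

The \emph{stable length} of an isometry $g$ is $\tau(g)=\lim_{k}d(x,g^{k}x)/k$. It does not depend on $x$, and so is the same in $Z$ and in $E(Z)$.

Let $S$ be a finite family of isometries. A \emph{word} is a finite sequence of letters $s$ and $\bar{s}$ with $s\in S$. It acts as the corresponding product, where $\bar{s}$ acts as $s^{-1}$. Given numbers $\rho_{s}\geq0$, we put $\rho_{\bar{s}}=\rho_{s}$ and write $\rho(w)$ for their sum over the letters of $w$. For a point $u$, define
$$
\Phi_{u}(z)=\sup_{w}\bigl(d(z,wu)-\rho(w)\bigr),
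$$
where the empty word is included. If $Z$ is injective and $\Phi_{u}$ is finite, the point
$$
S_{\rho}^{\ast}u=R(\Phi_{u})
$$
of $Z$ is defined, because $\Phi_{u}\geq d(\cdot,u)$. It plays the part of the Kleene star.

\begin{lemma}\label{L-hull}
The following statements hold.
\begin{enumerate}
\item If $Z$ is $(n,\delta)$-hyperbolic, then so is $E(Z)$.
\item Let $Z$ be injective, and let $d(z,wz)-\rho(w)$ be bounded above over all words $w$ for some point $z$. Then $S_{\rho}^{\ast}u$ is defined for all $u\in Z$, and these points are exactly the solutions of the system $d(x,sx)\leq\rho_{s}$, $s\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is from \cite{JL}, and we recall the argument. For $f,g\in E(Z)$, both $\sup(f-g)$ and $\sup(g-f)$ equal
$$
\sup_{y,z}\bigl(d(y,z)-f(y)-g(z)\bigr),
$$
so this is the distance between $f$ and $g$. Given functions $f_{i}$, choose points $z_{i},z_{-i}$ that nearly attain the supremum for the pair $f_{i},f_{-i}$. Inequality \eqref{I-rank} for the points yields it for the functions with an arbitrarily small extra error. There are finitely many permutations, so the extra error can be removed.

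In the second statement, $\Phi_{u}$ is finite by the triangle inequality. Its definition gives $s\Phi_{u}\leq\Phi_{u}+\rho_{s}$ and $s^{-1}\Phi_{u}\leq\Phi_{u}+\rho_{s}$. Hence the uniform distance between $\Phi_{u}$ and $s\Phi_{u}$ is at most $\rho_{s}$, and $R(\Phi_{u})$ solves the system. Conversely, a solution $x$ satisfies $d(x,wx)\leq\rho(w)$ for all $w$. Then $\Phi_{x}=d(\cdot,x)$, and so $S_{\rho}^{\ast}x=x$.
\end{proof}

\subsection{Weights on Paths}

By a \emph{graph} we mean a finite directed graph, with loops and multiple edges allowed, together with involutions $v\mapsto\bar{v}$ on vertices and $e\mapsto\bar{e}$ on edges. We require that $\bar{e}\neq e$, and that $\bar{e}$ goes from $\bar{v}'$ to $\bar{v}$ when $e$ goes from $v$ to $v'$. A vertex is \emph{fixed} if $\bar{v}=v$. A path $w=e_{1}\cdots e_{k}$ has length $|w|=k$ and reverse $\bar{w}=\bar{e}_{k}\cdots\bar{e}_{1}$. Vertices count as paths of length zero.

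A \emph{weight} is a function $F$ from paths to $\mathbb{R}\cup\{-\infty\}$ with $F(\bar{w})=F(w)$. We say that it has rank $(n,\delta)$ if the function $K(u,v)=F(\bar{u}v)$ does, where $F(\bar{u}v)=-\infty$ when $\bar{u}v$ is not a path.

Two graphs are of special interest. A \emph{bouquet of the first kind} has a single vertex, so its paths are words. For isometries of an $(n,\delta)$-hyperbolic space, the weight $F(w)=d(x,wx)-\rho(w)$ has rank $(n,\delta)$, because
$$
F(\bar{u}v)=d(ux,vx)-\rho(u)-\rho(v).
$$

A \emph{bouquet of the second kind} has two vertices $v\neq\bar{v}$, and all its edges are loops. Assign to the loops $s$ at $v$ linear operators $A_{s}$ on a semimodule of breadth $(n,\delta)$, and write $A_{w}$ for the product along a path $w$ at $v$. For regular vectors $y$ and $x$, the weight
\begin{equation}
F(w)=F(\bar{w})=y^{-}A_{w}x
\label{E-weight}
\end{equation}
has rank $(n,(n+1)\delta)$. Indeed, if the left side of \eqref{I-rank} is finite, we may assume that $u_{-j}=\bar{p}_{j}$ and $u_{j}=q_{j}$ for $j>0$, where $p_{j}$ and $q_{j}$ are paths at $v$. Apply Lemma~\ref{L-breadth} to $h_{j}(z)=y^{-}A_{p_{j}}z$ and $z_{j}=A_{q_{j}}x$, and let $\pi$ exchange $-j$ and $\sigma(j)$.

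The following estimate replaces the truncation of the Kleene star.

\begin{lemma}\label{L-log}
Let $F$ be a weight of rank $(n,\delta)$ with $\limsup_{|w|\to\infty}F(w)/|w|\leq0$. Then, with $c_{n}=64(2n+1)^{2}$, every path $w$ satisfies
$$
F(w)\leq\max_{|v|\leq2n}F(v)+c_{n}\delta\ln(1+|w|).
$$
\end{lemma}
\begin{proof}
We may assume that $F$ takes a finite value. Fix $\mu>0$ and $c>c_{n}\delta$, and put $\varphi(t)=\mu t+c\ln(1+t)$. The function $F(w)-\varphi(|w|)$ attains its maximum at a path $w_{0}$, of length $N$ say. It suffices to prove that $N\leq2n$, since we can then let $\mu\to0$ and $c\to c_{n}\delta$.

Suppose that $h=\lfloor N/(2n+1)\rfloor\geq1$. For $i=1,\ldots,n+1$, write $w_{0}=\bar{u}_{-i}u_{i}$ with $|u_{-i}|=(i-1)h$. The lengths of these $2n+2$ paths differ pairwise by at least $h$. Take $\pi$ from \eqref{I-rank}, and put $N_{i}=|u_{i}|+|u_{\pi(i)}|$. The numbers $N_{i}$ lie in $[0,2N]$ and have mean $N$, and at least one of them differs from $N$ by $h$ or more.

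By the choice of $w_{0}$, we have $F(\bar{u}_{i}u_{\pi(i)})-F(w_{0})\leq\varphi(N_{i})-\varphi(N)$. Summing over $i$, and using \eqref{I-rank} and Taylor's formula, we obtain
$$
-2\delta\leq\sum_{i}\bigl(\varphi(N_{i})-\varphi(N)\bigr)\leq-\frac{ch^{2}}{2(1+2N)^{2}}.
$$
Since $1+2N\leq4(2n+1)h$, this gives $c\leq c_{n}\delta$, a contradiction.
\end{proof}

\subsection{Periodic Paths}

A \emph{language} is a set $L$ of paths that is closed under reversal and under taking subpaths. It is \emph{reduced} if it contains no path $\bar{e}e$. A family of paths $u_{\pm1},\ldots,u_{\pm r}$ is \emph{rigid of size $r$} if the condition
$$
\bar{u}_{i}u_{\pi(i)}\in L\quad\text{for all }i
$$
holds for $\pi=-\mathrm{id}$ and for no other permutation. Deleting a pair $u_{\pm i}$ preserves rigidity. We say that $L$ has \emph{rank at most $n$} if it has no rigid family of size $n+1$.

Let $L$ have rank at most $n$, and let $\psi$ be a real function on edges with $\psi(\bar{e})=\psi(e)$, extended additively to paths. The weight that equals $\psi$ on $L$ and $-\infty$ elsewhere has rank $(n,0)$. Lemma~\ref{L-log} with $\psi(w)=|w|$ shows that \emph{$L$ is infinite as soon as it contains a path of length $2n+1$}.

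A \emph{signing} of $L$ assigns signs to the edges so that $e$ and $e'$ have opposite signs whenever $\bar{e}e'\in L$. The proof of the next lemma adapts the lexicographic argument behind the independence theorem of Ufnarovskij and Chekanu for associative algebras \cite{Ufnarovskij,BBL}.

\begin{lemma}\label{L-signed}
An infinite language of rank at most $n$ that has a signing contains all powers of a closed path $u$ with $1\leq|u|\leq2n$. On a bouquet of the second kind, a signing always exists, and one can take $|u|\leq n$.
\end{lemma}
\begin{proof}
Call an infinite path admissible if all its initial segments are in the language $L$. Order the edges linearly. By compactness, there is a lexicographically least admissible path $e_{1}e_{2}\cdots$. Let $T_{j}=e_{j+1}e_{j+2}\cdots$ denote its tails.

Among $j=1,\ldots,2n+1$, choose indices $j_{1},\ldots,j_{n+1}$ for which the edges $e_{j+1}$ have the same sign. On a bouquet of the second kind, we sign the loops according to their vertex and take $j_{i}=i$. It suffices to show that two of the tails $T_{j_{i}}$ coincide, since the segment between them is then the required path.

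Let $u_{-i}$ be the reverse of $e_{1}\cdots e_{j_{i}}$, and let $u_{i}$ consist of the first $N$ edges of $T_{j_{i}}$. This family is not rigid, so $\bar{u}_{i}u_{\pi(i)}\in L$ for all $i$ with some $\pi\neq-\mathrm{id}$. The signs of the first edges force $\pi$ to exchange positive and negative indices. One of its two restrictions differs from $-\mathrm{id}$, and $L$ is closed under reversal. Hence $\bar{u}_{-i}u_{\sigma(i)}\in L$ for all $i>0$, where $\sigma\neq\mathrm{id}$ is a permutation of $\{1,\ldots,n+1\}$.

The same $\sigma$ occurs for infinitely many $N$. All paths $e_{1}\cdots e_{j_{i}}T_{j_{\sigma(i)}}$ are therefore admissible, and minimality gives $T_{j_{\sigma(i)}}\geq T_{j_{i}}$ for all $i$. The tails along a nontrivial cycle of $\sigma$ must then be equal.
\end{proof}

At a fixed vertex, a signing need not exist. We produce one by passing to a sequence of sublanguages on covering graphs, a construction suggested by iterated torus localization for quiver representations \cite{Weist}.

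\begin{lemma}\label{L-periodic}
Let $L$ be an infinite reduced language of rank at most $n$ on a graph with at most one fixed vertex. Then $L$ contains all powers of a closed path $u$ with $1\leq|u|\leq2n$.
\end{lemma}
\begin{proof}
Denote the fixed vertex by $o$. Let $m(L)$ be the largest size of a rigid family whose paths all start at $o$, with $m(L)=0$ if there is none. We use induction on $m(L)$, over all graphs at once.

Give opposite signs to $v$ and $\bar{v}$ for each vertex $v\neq o$, and give each edge that starts at such a vertex the sign of that vertex. This is a signing for the language of those paths in $L$ that avoid $o$, which also has rank at most $n$. If that language is infinite, in particular if there is no fixed vertex, Lemma~\ref{L-signed} finishes the proof. We therefore assume that all sufficiently long paths in $L$ visit $o$.

\emph{Step 1: an additive function.} To the edges $a$ that start at $o$, assign real numbers $t_{a}$ that are linearly independent over $\mathbb{Q}$. Put $t_{e}=0$ for the other edges, and $\varphi(e)=t_{e}+t_{\bar{e}}$. The maximum $M_{k}$ of $\varphi$ over the paths of length $k$ in $L$ is subadditive in $k$. Hence $\gamma=\lim M_{k}/k$ exists, and $M_{k}\geq\gamma k$. By Lemma~\ref{L-log}, the function $\psi(w)=\varphi(w)-\gamma|w|$ is bounded above on $L$. Thus
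$$
\beta=\limsup_{w\in L,\ |w|\to\infty}\psi(w)
$$
is finite.

\emph{Step 2: a new language.} Consider vertices $(v,c)$ and edges $(e,c)$ with $c\in\mathbb{R}$. If $e$ goes from $v$ to $v'$, then $(e,c)$ goes from $(v,c)$ to $(v',c+\psi(e))$. The involutions are
$$
(v,c)\mapsto(\bar{v},-c),
\qquad
(e,c)\mapsto(\bar{e},-c-\psi(e)).
$$
A path $w$ has a unique lift $(w,c)$ that starts at level $c$. Let $L'$ consist of those $(w,c)$ for which there are paths $p_{k}$ and $q_{k}$ with
\begin{equation}
\begin{gathered}
p_{k}wq_{k}\in L,
\qquad
|p_{k}|,|q_{k}|\to\infty,
\\
\psi(p_{k})\to\beta/2+c,
\qquad
\psi(wq_{k})\to\beta/2-c.
\end{gathered}
\label{E-lift}
\end{equation}
This set is closed under reversal and under taking subpaths, and it is reduced. By passing to a subsequence, we see that each of its paths extends within $L'$ at both ends.

The set $L'$ is also nonempty, and hence infinite. Indeed, take paths in $L$ whose lengths tend to infinity and whose values $\psi$ tend to $\beta$, and cut them in the middle. The values of $\psi$ on the halves are bounded above and have a convergent sum. They are therefore bounded, and a subsequence satisfies \eqref{E-lift} with $|w|=0$.

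\emph{Step 3: rigid families.} We claim that a rigid family $(u_{i},c_{i})$ in $L'$ gives a rigid family in $L$ of the same size, whose paths start at the same vertices as the $u_{i}$.

We have $c_{-i}=-c_{i}$. Condition \eqref{E-lift}, applied to each pair, provides extensions $U_{i}^{k}=u_{i}s_{i}^{k}$ such that
$$
\bar{U}_{-i}^{k}U_{i}^{k}\in L,
\qquad
|s_{i}^{k}|\to\infty,
\qquad
\psi(U_{i}^{k})\to\beta/2-c_{i}.
$$
Suppose that none of the families $(U_{i}^{k})$ is rigid. Along a subsequence, one permutation $\pi\neq-\mathrm{id}$ satisfies $\bar{U}_{i}^{k}U_{\pi(i)}^{k}\in L$ for all $i$. The definition of $\beta$ gives $c_{i}+c_{\pi(i)}\geq0$. These numbers sum to zero, so they all vanish. The reverse of $(u_{i},c_{i})$ can thus be followed by $(u_{\pi(i)},c_{\pi(i)})$. The resulting path satisfies \eqref{E-lift} with $p_{k}=\bar{s}_{i}^{k}$ and $q_{k}=s_{\pi(i)}^{k}$. This contradicts rigidity in $L'$ and proves the claim.

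In particular, $L'$ has rank at most $n$. Distinct pairs of non-fixed vertices of $L'$ exchanged by the involution form a rigid family of paths of length zero, so there are at most $n$ such pairs. The only fixed vertex is $o'=(o,0)$. Hence $L'$ is a language on a finite graph, and it satisfies the hypotheses of the lemma. It suffices to find the required closed path in $L'$, since its projection then serves for $L$.

\emph{Step 4: the two cases.} Suppose that $L'$ contains a vertex $(o,c)$ with $c\neq0$. A rigid family at $o'$ stays rigid when the pair $(o,c)$, $(o,-c)$ is added to it. Step 3 gives $m(L')+1\leq m(L)$, and the induction hypothesis applies.

Otherwise, $o'$ is the only vertex of $L'$ over $o$. Every edge of $L'$ that starts at $o'$ extends within $L'$ to a path that ends at its first return to $o'$. Let $z$ be the projection of such a path, with first edge $a$ and last edge $\bar{b}$. Both ends of the lift are at level zero, so $\psi(z)=0$, that is,
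$$
t_{a}+t_{b}=\gamma|z|.
$$
For two such paths, we get $|z'|(t_{a}+t_{b})=|z|(t_{a'}+t_{b'})$, and linear independence gives $\{a,b\}=\{a',b'\}$. Thus at most two edges of $L'$ start at $o'$. Give them opposite signs, and sign the other edges as at the beginning of the proof. Since $L'$ is reduced, this is a signing, and Lemma~\ref{L-signed} applies.
\end{proof}

We now return to weights. The next theorem is uniform in the number of edges, and it controls all powers of the closed path at once.

\begin{theorem}\label{T-stable}
For every $n$, there is $\kappa=\kappa_{n}>0$ with the following property. Let $F$ be a weight of rank $(n,\kappa)$ on a bouquet, such that
\begin{enumerate}
\item[(a)] $F$ vanishes on paths of length zero, and $F(pq)\leq F(p)+F(q)$;
\item[(b)] $F(e)\leq\kappa$ for all edges, and $F(w)\geq0$ for some $w$ with $|w|=2n+1$;
\item[(c)] $F(p\bar{e}eq)\leq F(pq)-2$ whenever $p\bar{e}eq$ is a path.
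\end{enumerate}
Then there is a closed path $u$ with $1\leq|u|\leq2n$ and $\lim_{j}F(u^{j})/j>-1$. On a bouquet of the second kind, one can take $|u|\leq n$.
\end{theorem}
\begin{proof}
Suppose that there are counterexamples $F_{k}$ for $\kappa=1/k$, where $k\to\infty$. We may assume that their bouquets are of the same kind. Take the bouquet of this kind with loops $a_{1},\ldots,a_{2n+1}$ at one vertex and their reverses. Substitute for $a_{1},\ldots,a_{2n+1}$ the consecutive edges of the path in (b). This pulls $F_{k}$ back to a counterexample on a graph that does not depend on $k$, with $F_{k}(a_{1}\cdots a_{2n+1})\geq0$.

We have $F_{k}(w)\leq|w|/k$. After passing to a subsequence, $F_{k}(w)$ tends to a limit $F_{\infty}(w)\in[-\infty,0]$ for every $w$. Put $L=\{w:F_{\infty}(w)=0\}$. This is a language by (a), and it is reduced by (c). The limit of \eqref{I-rank} shows that $F_{\infty}$ has rank $(n,0)$. Since $F_{\infty}\leq0$, it follows that $L$ has rank at most $n$. Finally, $L$ contains $a_{1}\cdots a_{2n+1}$, and so is infinite. By Lemmas~\ref{L-signed} and~\ref{L-periodic}, it contains all powers of a closed path $u$ of the stated length.

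As $F_{k}$ is a counterexample, $\lim_{j}F_{k}(u^{j})/j\leq-1$ for each $k$. On the bouquet of the same kind with loops $a$ and $\bar{a}$, define
$$
G_{k}(w)=F_{k}(w[u])+|w|,
$$
where $w[u]$ results from substituting $u$ for $a$ and $\bar{u}$ for $\bar{a}$. This weight has rank $(n,1/k)$. By (c), cancelling $a\bar{a}$ or $\bar{a}a$ does not decrease it, so $G_{k}(w)\leq G_{k}(a^{j})$ for some $j\leq|w|$. Hence $G_{k}$ satisfies the growth condition of Lemma~\ref{L-log}. Taking $w=a^{2n+1}$ in that lemma, we obtain
$$
F_{k}(u^{2n+1})+2n+1\leq2n\Bigl(1+\frac{|u|}{k}\Bigr)+\frac{c_{n}\ln(2n+2)}{k}.
$$
The left side tends to $2n+1$ and the right side to $2n$, a contradiction.
\end{proof}

From now on, we put
$$
C_{n}=2(n+1)/\kappa_{n}.
$$

\subsection{Systems of Inequalities}

To apply Theorem~\ref{T-stable}, we change the base point so that no single map moves it much faster than long products do.

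\begin{theorem}\label{T-metricineq}
Let $S$ be a finite nonempty family of isometries of an injective $(n,\delta)$-hyperbolic space $Z$. Let $r_{s}\geq0$ and $\rho_{s}=r_{s}+C_{n}\delta$ for $s\in S$.
\begin{enumerate}
\item If $\tau(w)\leq r(w)$ for all words with $|w|\leq2n$, then the system $d(x,sx)\leq\rho_{s}$, $s\in S$, is solvable. Its solutions are the points $S_{\rho}^{\ast}u$ with $u\in Z$.
\item If $\tau(w)>r(w)$ for some word, then the system $d(x,sx)\leq r_{s}$, $s\in S$, has no solution.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement holds because a solution would give $\tau(w)\leq d(x,wx)\leq r(w)$. For the first, consider
$$
\gamma=\lim_{k\to\infty}\frac{1}{k}\max_{|w|=k}\bigl(d(x,wx)-r(w)\bigr).
$$
By subadditivity, the limit exists and equals the infimum over $k$. It does not depend on $x$. We claim that $\gamma\leq\delta/\kappa$.

Suppose that $\gamma>\delta/\kappa$. Lemma~\ref{L-hull} gives a point $x$ with $d(x,sx)\leq r_{s}+(1+\kappa)\gamma$ for all $s$. For this point, the weight
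$$
F(w)=\frac{d(x,wx)-r(w)}{\gamma}-|w|
$$
has rank $(n,\kappa)$ and satisfies conditions (a)--(c) of Theorem~\ref{T-stable}. That theorem gives a word $u$ with $1\leq|u|\leq2n$ and $(\tau(u)-r(u))/\gamma>|u|-1\geq0$, contrary to the assumption. This proves the claim.

It follows that $d(x,wx)-\rho(w)$ is bounded above. For $\delta>0$, the reason is that $\gamma<C_{n}\delta$. For $\delta=0$, we use Lemma~\ref{L-log}. Lemma~\ref{L-hull} now describes the solutions.
\end{proof}

For a linear operator $T$, we write $T^{\ast}u=u\oplus Tu\oplus T^{2}u\oplus\cdots$ when the partial sums are eventually constant.

\begin{theorem}\label{T-linearineq}
Let $A_{s}$ be a finite nonempty family of linear operators on a semimodule of breadth $(n,\delta)$. Put $\varepsilon=C_{n}\delta$ and $T=(-\varepsilon)\otimes\bigoplus_{s}A_{s}$.
\begin{enumerate}
\item If $\lambda(A_{w})\leq0$ for all products of at most $n$ factors, then $T^{\ast}u$ is defined for all regular $u$. These vectors are exactly the regular solutions of the system $A_{s}x\leq\varepsilon\otimes x$.
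\item If $\lambda(A_{w})>0$ for some product, then the system $A_{s}x\leq x$ has no regular solution.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement follows from \eqref{I-sub}. For the first, we claim that $\gamma=\lambda(\bigoplus_{s}A_{s})$ is at most $(n+1)\delta/\kappa$. Suppose not, fix a regular vector $x$, and put
$$
F_{0}(w)=\frac{x^{-}A_{w}x}{\gamma}-|w|.
$$
By \eqref{E-weight}, this defines a weight of rank $(n,\kappa)$ on a bouquet of the second kind. It is subadditive, and $\max_{|w|=k}F_{0}(w)/k\to0$. Define
$$
H(p)=\sup_{q}\bigl(F_{0}(pq)-\kappa|q|\bigr),
\qquad
F(w)=\sup_{p:\ H(p)>-\infty}\bigl(H(pw)-H(p)\bigr).
$$
The value $M$ of $H$ on the empty path is finite. We have $F_{0}(p)\leq H(p)$ and $H(pw)\leq F_{0}(p)+F_{0}(w)+M$, and hence
\begin{equation}
F_{0}(w)-M\leq F(w)\leq F_{0}(w)+M.
\label{I-FF0}
\end{equation}

For every edge $e$, we have $H(pe)\leq H(p)+\kappa$, so $F(e)\leq\kappa$. The function $F$ is subadditive and vanishes on the empty path. Together with \eqref{I-FF0}, subadditivity gives $\max_{|w|=k}F(w)\geq0$ for all $k$. Furthermore,
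$$
F(w)=\sup_{p,q}\bigl(F_{0}(pwq)-H(p)-\kappa|q|\bigr).
$$
By choosing nearly optimal $p$ and $q$ for each of the $n+1$ pairs in \eqref{I-rank}, as in Lemma~\ref{L-hull}, we see that $F$ inherits rank $(n,\kappa)$ from $F_{0}$. Condition (c) is vacuous on a bouquet of the second kind. Theorem~\ref{T-stable} and \eqref{I-FF0} now give a path $w$ with $1\leq|w|\leq n$ and $\lambda(A_{w})/\gamma>|w|-1\geq0$. This contradiction proves the claim.

Let $u$ be regular. If $\delta>0$, then $\lambda(T)<0$. Hence $T^{N}u\leq u$ for some $N\geq1$, and $T^{\ast}u$ is defined. If $\delta=0$, put $y=u\oplus Tu\oplus\cdots\oplus T^{2n}u$ and apply Lemma~\ref{L-log} to the weight $y^{-}A_{w}u$. This gives $T^{k}u\leq y$ for all $k$, so $T^{\ast}u=y$. In both cases, $x=T^{\ast}u$ is regular and satisfies $Tx\leq x$. Conversely, $Tx\leq x$ implies $T^{\ast}x=x$.
\end{proof}

\section{Constrained Extremal Problems}

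Let $\mathcal{A}$ and $\mathcal{B}$ be finite families of isometries of a metric space $Z$, with $\mathcal{A}$ nonempty, and let numbers $r_{b}\geq0$ be given for $b\in\mathcal{B}$. The first problem is
\begin{equation}
\begin{gathered}
\min_{x\in Z}\ \max_{a\in\mathcal{A}}d(x,ax),
\\
d(x,bx)\leq r_{b},\quad b\in\mathcal{B}.
\end{gathered}
\label{P-metric}
\end{equation}

The second is posed for linear operators $A$ and $B$ on a semimodule, with the minimum taken over regular vectors:
\begin{equation}
\begin{gathered}
\min\ x^{-}Ax,
\\
Bx\leq x.
\end{gathered}
\label{P-linear}
\end{equation}

As in \cite{Krivulin}, we treat the value of the objective as one more bound in a system of inequalities.

\subsection{The Main Results}

Let $S$ be the disjoint union of $\mathcal{A}$ and $\mathcal{B}$. For a word $w$, let $k(w)$ be the number of its letters $a$ and $\bar{a}$ with $a\in\mathcal{A}$, and let $r_{\mathcal{B}}(w)$ be the sum of the bounds $r_{b}$ over its other letters.

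\begin{theorem}\label{T-main}
Let $Z$ be injective and $(n,\delta)$-hyperbolic. Assume that $\tau(w)\leq r_{\mathcal{B}}(w)$ for all words with $|w|\leq2n$ and $k(w)=0$, as is necessary for \eqref{P-metric} to be feasible. Put
\begin{equation}
\theta=\max_{|w|\leq2n,\ k(w)\geq1}\frac{\tau(w)-r_{\mathcal{B}}(w)}{k(w)}.
\label{E-theta}
\end{equation}

Then the objective in \eqref{P-metric} is at least $\theta$ at every feasible point, and the system
\begin{equation}
\begin{aligned}
d(x,ax)&\leq\theta+C_{n}\delta, && a\in\mathcal{A},
\\
d(x,bx)&\leq r_{b}+C_{n}\delta, && b\in\mathcal{B},
\end{aligned}
\label{I-relaxed}
\end{equation}
is solvable. Its solutions are exactly the points
$$
x=S_{\rho}^{\ast}u,
\qquad
u\in Z,
$$
where $\rho$ consists of the right-hand sides of \eqref{I-relaxed}. If $\delta=0$, the minimum is $\theta$, and these points are all the minimizers.
\end{theorem}
\begin{proof}
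If the objective equals $t$ at a feasible point $x$, then
$$
\tau(w)\leq d(x,wx)\leq k(w)t+r_{\mathcal{B}}(w)
$$
for every word, whence $t\geq\theta$.

The words $w=a$ show that $\theta\geq0$. Put $r_{a}=\theta$ for $a\in\mathcal{A}$. By \eqref{E-theta} and the assumption, $\tau(w)\leq r(w)$ for all words with $|w|\leq2n$. Theorem~\ref{T-metricineq} gives the rest.
\end{proof}

\begin{theorem}\label{T-linear}
Let $A$ and $B$ be linear operators on a semimodule of breadth $(n,\delta)$. Assume that $\lambda(B)\leq0$, and that
$$
\theta=\max_{1\leq k\leq n}\ \max_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\frac{1}{k}\lambda(AB^{i_{1}}\cdots AB^{i_{k}})
$$
is finite. Put $\varepsilon=C_{n}\delta$.

Then the objective in \eqref{P-linear} is at least $\theta$ at every feasible vector, and the system $x^{-}Ax\leq\theta+\varepsilon$, $Bx\leq\varepsilon\otimes x$ has regular solutions. They are exactly the vectors
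$$
x=\bigl((-\theta-\varepsilon)\otimes A\oplus(-\varepsilon)\otimes B\bigr)^{\ast}u
$$
with $u$ regular. If $\delta=0$, the minimum is $\theta$, and these vectors are all the minimizers.
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{I-sub}. A product of at most $n$ factors $A$ and $B$ is either a power of $B$ or a cyclic shift of a product in the definition of $\theta$. Cyclic shifts preserve the spectral radius. Hence the operators $(-\theta)\otimes A$ and $B$ satisfy the first condition of Theorem~\ref{T-linearineq}, which gives the result.
\end{proof}

We turn to the problem without constraints. For a finite nonempty set $S=S^{-1}$ of isometries, let $S^{k}$ be the set of products of $k$ of its elements, and put
$$
D_{k}=\max_{g\in S^{k}}d(x,gx),
\qquad
\ell(S)=\lim_{k\to\infty}\frac{D_{k}}{k},
\qquad
\lambda_{k}(S)=\max_{1\leq j\leq k}\ \max_{g\in S^{j}}\frac{\tau(g)}{j}.
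$$
The next two corollaries do not require the space to be injective.

\begin{corollary}\label{C-Bochi}
For every finite nonempty set $S=S^{-1}$ of isometries of an $(n,\delta)$-hyperbolic space $Z$, and every $k\geq1$,
$$
\lambda_{2nk}(S)\leq\ell(S)\leq\lambda_{2nk}(S)+C_{n}\delta/k.
$$
In particular, the Berger--Wang identity $\ell(S)=\sup_{k}\lambda_{k}(S)$ holds. Moreover, some point of $E(Z)$ is moved at most $\lambda_{2n}(S)+C_{n}\delta$ by every element of $S$.
\end{corollary}
\begin{proof}
The last statement is Theorem~\ref{T-main} for the space $E(Z)$, with $\mathcal{A}=S$ and $\mathcal{B}$ empty. It implies $\ell(S)\leq\lambda_{2n}(S)+C_{n}\delta$. Apply this to $S^{k}$, and note that $\ell(S^{k})=k\ell(S)$ and $\lambda_{2n}(S^{k})\leq k\lambda_{2nk}(S)$. The left inequality follows from the definitions.
\end{proof}

\begin{corollary}\label{C-gap}
Let $S=\{s_{1}^{\pm1},\ldots,s_{m}^{\pm1}\}$ consist of isometries of an $(n,\delta)$-hyperbolic space.
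\begin{enumerate}
\item Either some element of the group generated by $S$ has positive stable length, or $D_{k}\leq\max_{j\leq2n}D_{j}+c_{n}\delta\ln(1+k)$ for all $k$.
\item The number $\ell(S)$ depends continuously on $s_{1},\ldots,s_{m}$ in the topology of pointwise convergence. In particular, $\tau$ is continuous.
\end{enumerate}
\end{corollary}
\begin{proof}
If all stable lengths vanish, then $\ell(S)=0$ by Corollary~\ref{C-Bochi}, and Lemma~\ref{L-log} applies to the weight $d(x,wx)$.

For the second statement, apply Lemma~\ref{L-log} to the weight $d(x,wx)-k\ell(S)|w|$ on words in the elements of $S^{k}$. Words of length $2n+1$ give
$$
\min_{0\leq j\leq2n}\frac{D_{(2n+1)k}-D_{jk}-c_{n}\delta\ln(2n+2)}{(2n+1-j)k}
\leq\ell(S)\leq\frac{D_{k}}{k},
$$
where the right inequality holds by subadditivity. Both bounds are continuous in $s_{1},\ldots,s_{m}$, and both tend to $\ell(S)$ as $k\to\infty$. Hence $\ell(S)$ is lower and upper semicontinuous. Finally, $\tau(s)=\ell(\{s,s^{-1}\})$.
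\end{proof}

\begin{corollary}
Let a group act by isometries on an injective $(n,\delta)$-hyperbolic space so that, for each point $x$, at most $P$ elements $g$ satisfy $d(x,gx)\leq C_{n}\delta$. If a finite subset $S=S^{-1}$ generates a subgroup with more than $P$ elements, then some product of at most $2nP$ elements of $S$ has positive stable length.
\end{corollary}
\begin{proof}
The set $S'$ of products of at most $P$ elements of $S$, including the identity, has more than $P$ elements. By the last statement of Corollary~\ref{C-Bochi}, we must have $\lambda_{2n}(S')>0$.
\end{proof}

A number $P$ of this kind exists for every metrically proper cobounded action.

\subsection{Illustrative Examples}

\paragraph{The length $2n$ is optimal.}
The space $\mathbb{R}^{n}$ with the Chebyshev metric is injective and $(n,0)$-hyperbolic. Let $s_{0}$ replace $x_{1}$ by $-x_{1}$, let $s_{n}$ replace $x_{n}$ by $2n-x_{n}$, and let $s_{i}$ exchange $x_{i}$ and $x_{i+1}$ for $0<i<n$.

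Put $y_{i}=x_{i}-i+1/2$. Composition with any of these reflections permutes the functions $\pm y_{i}$, up to an added constant $-1$, $0$ or $1$. The constant $1$ occurs exactly along the cycle
$$
y_{1}\xrightarrow{s_{1}}y_{2}\to\cdots\to y_{n}\xrightarrow{s_{n}}-y_{n}\to\cdots\to-y_{1}\xrightarrow{s_{0}}y_{1}.
$$
Hence $\ell(S)=1$, and $\tau(w)=|w|$ holds only if the repeated word $w$ follows this cycle. The letter $s_{0}$ occurs once in its $2n$ steps, so $|w|$ is then a multiple of $2n$. Thus $\lambda_{2n-1}(S)<\ell(S)$, and rescaling the metric makes the difference arbitrarily large.

For a numerical instance, take $n=2$, $\mathcal{A}=\{s_{1}\}$ and $\mathcal{B}=\{s_{0},s_{2}\}$, with both bounds equal to $1$. Problem \eqref{P-metric} asks to minimize $|x_{1}-x_{2}|$ subject to $2|x_{1}|\leq1$ and $2|2-x_{2}|\leq1$. The word $s_{1}s_{2}s_{1}s_{0}$ has stable length $4$ and contributes $(4-2)/2=1$ to \eqref{E-theta}. This value is attained at the point $(1/2,3/2)$.

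\paragraph{The relaxation is necessary.}
Let $b$ be a parabolic isometry of the hyperbolic plane, and let $Z$ be the injective hull of the plane. All powers of $b$ have stable length zero, while $d(x,b^{k}x)=2\ln k+O(1)$. So the constraint $d(x,bx)\leq0$ passes the test in Theorem~\ref{T-main} but has no solution. The example also shows that the logarithm in Corollary~\ref{C-gap} cannot be removed.

\paragraph{The inverses are necessary.}
For $m\geq2$, take the right-angled Coxeter group with generators $t$, $p_{i}$, $q_{i}$, where $i\in\mathbb{Z}/m$, in which the only commuting pairs of distinct generators are $p_{i},q_{j}$ with $i\neq j$. It acts on its Davis complex, a CAT(0) square complex. With the piecewise $\ell_{\infty}$ metric, this complex is injective \cite{Bowditch} and two-dimensional, and hence $(2,0)$-hyperbolic. The distance between two vertices is the largest number of pairwise disjoint hyperplanes that separate them.

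Put $s_{i}=q_{i}tp_{i+1}$. A product of $k$ of these elements is a reduced word and crosses $3k$ hyperplanes. Two of the hyperplanes meet exactly when they come from adjacent letters $p_{i+1}q_{j}$ with $j\neq i+1$. The stable length of the product is therefore $3k$ minus the number of such junctions, counted cyclically. Products without inverses grow at the rate $3$, but no such product of fewer than $m$ factors attains this rate. Hence Corollary~\ref{C-Bochi} fails for sets that are not symmetric.

\paragraph{Matrices.}
For tropical matrices of order $n$, Theorem~\ref{T-linear} applies with $\delta=0$. It returns the solution of \cite{Krivulin}, with spectral radii in place of traces. The length $n$ is optimal: if $B$ is the matrix of a directed path through all $n$ vertices and $A$ is that of the edge closing it, then all shorter products are nilpotent.

For an example with $\delta>0$, take the seminorms on $\mathbb{C}^{n}$, with the pointwise maximum as addition and with $c\otimes\nu=e^{c}\nu$. The regular vectors are the norms. A complex matrix $A$ acts linearly by $\nu\mapsto\nu\circ A$. Here $\nu^{-}A\nu$ and $\lambda(A)$ are the logarithms of its operator norm and of its ordinary spectral radius.

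This semimodule has breadth $(n,\ln n)$. Indeed, given $n+1$ seminorms, consider all linear forms whose modulus is bounded by one of them. Choose among these a basis of their span with the largest modulus of the determinant. Every form under consideration then has coefficients of modulus at most $1$ in this basis. At most $n$ of the seminorms are needed to bound the basis, so a remaining one is at most $n$ times their maximum.

Theorem~\ref{T-linear} therefore applies to complex matrices, with the same list of products as in \eqref{E-Krivulin}. If $B$ has spectral radius at most $1$ and $\theta$ is finite, then there is a norm in which $\|A\|\leq n^{C_{n}}e^{\theta}$ and $\|B\|\leq n^{C_{n}}$, whereas $\|A\|\geq e^{\theta}$ in every norm with $\|B\|\leq1$. This is a constrained form of the inequality of Bochi.

\end{document}
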